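# Asymptotic normality of a robust kernel regression estimator for functional ergodic data with unknown scale: a short proof of a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch, Kaid and Louhab (2019) announced a central limit theorem for a kernel M-estimator whose scale parameter is estimated by a local median. The statement is false as printed, even for independent data. We give a short proof of a corrected version for a continuous, monotone, possibly unbounded score, without mixing. It needs stronger hypotheses: an ergodic condition along the bandwidth, Markov-type conditions, and local regularity of the conditional law, notably in the scale and at the median. The announced variance is recovered for an odd score and symmetric errors.

**Résumé.** Le théorème central limite annoncé par Attouch, Kaid et Louhab (2019) est faux tel qu'il est énoncé. Nous en démontrons brièvement une version corrigée, sans mélange, sous des hypothèses renforcées d'ergodicité, de type markovien et de régularité locale.

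## 1. Introduction

Consider a stationary ergodic sequence $(X_i,Y_i)$, distributed as $(X,Y)$, with $Y$ real and $X$ in a semi-metric space $(\mathcal F,d)$. Fix $x\in\mathcal F$, a score $\psi=\psi_x$ and a scale $\sigma>0$. The robust regression $\theta=\theta(x)$ is the root in $a$, assumed unique, of

$$\Psi(x,a,\sigma)=E\Big[\psi\Big(\frac{Y-a}{\sigma}\Big)\,\Big|\,X=x\Big]=0. \tag{1.1}$$

Such equations go back to Huber [10]. For functional covariates and a fixed scale, see Attouch et al. [2] and, for ergodic data, Gheriballah et al. [8] and Benziadi et al. [3]. Consistency with an estimated scale is studied by Boente and Vahnovan [5] and Mebsout et al. [14]. Asymptotic normality for ergodic data with an estimated scale is Theorem 3.1 of Attouch, Kaid and Louhab [1]. That note contains no proof, and we have not found one in print.

The theorem of [1] cannot be proved as it stands. Its variance omits the contribution of the estimated scale, its bias lacks a factor, and its hypotheses H1–H6 are insufficient. The effect of the scale under asymmetry is known for location estimators (Carroll [6], Salibian-Barrera and Zamar [15]). We prove a corrected statement under the stronger assumptions A1–A7 below.

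The proof uses a variance bound, a monotonicity lemma applied twice, and the martingale central limit theorem. It needs no preliminary consistency result, no derivative of $\psi$ and no exponential inequality. The ingredients are classical. Locating a root by signs is due to Huber [10], and the finite-grid arguments follow Jurečková [11] and Bickel [4]. The martingale approach is that of Laïb and Louani [13], and the kernel constants are computed as in Ferraty et al. [7]. Conditioning on both the past and the distance to $x$ appears in Krebs [12].

Section 2 defines the estimator, Section 3 states the theorem and Section 4 proves it. Section 5, which the proof does not use, contains the counterexamples.

## 2. The robust estimator when the scale parameter is unknown

Let $K$ be a kernel and $h=h_n\to0$ a bandwidth. Put $D_i=d(x,X_i)$ and $K_i=K(D_i/h)$. As in [1], $\sigma$ is the median of $Y$ given $X=x$. It is estimated by

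$$\hat s=\inf\{y:\hat F(y)\ge 1/2\},\qquad \hat F(y)=\frac{\sum_{i=1}^nK_i\mathbb 1\{Y_i\le y\}}{\sum_{i=1}^nK_i}.$$

The estimator $\hat\theta$ is any measurable choice of a root in $a$ of

$$\sum_{i=1}^nK_i\,\psi\Big(\frac{Y_i-a}{\hat s}\Big)=0. \tag{2.1}$$

## 3. Main result

Let $\mathcal F_i$ be generated by the first $i$ pairs, and write $E_i=E[\,\cdot\mid\mathcal F_{i-1},D_i]$. With $B(x,r)$ the open ball, set

$$\phi(r)=P(D_1<r),\quad \phi_i(r)=P(D_i<r\mid\mathcal F_{i-1}),\quad N=n\phi(h),\quad \delta=h+N^{-1/2}.$$

Let $P_u$ be the law of $Y$ given $X=u$, and $\bar P_r$ its law given $d(x,X)=r$, with $\bar P_0=P_x$. We write $P_ug=\int g\,dP_u$ and

$$\psi_{a,s}(y)=\psi\Big(\frac{y-a}{s}\Big),\qquad \chi_a(y)=\frac12-\mathbb 1\{y\le a\},\qquad \lambda_2=P_x\psi_{\theta,\sigma}^2 .$$

Throughout, $Q\subset\mathbb R\times(0,\infty)$ is a compact rectangle with $(\theta,\sigma)$ in its interior, and $C$ is a generic constant. We assume the following.

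**A1.** $\phi(r)>0$ for $r>0$, $N\to\infty$, and $\sum_{i=1}^n\phi_i(th)/(n\phi(th))\xrightarrow{P}1$ for each $t\in(0,1]$.

**A2.** (i) The map $(r,a,s)\mapsto\bar P_r\psi_{a,s}$, $r\ge0$, is differentiable at $(0,\theta,\sigma)$, with gradient $(\Phi',\Gamma,\Lambda)$.

(ii) For each $(a,s)\in Q$, the map $u\mapsto P_u\psi_{a,s}^2$ is finite and continuous at $x$.

**A3.** (i) The law of $Y_i$ given $\mathcal F_{i-1}$ and $X_i$ is $P_{X_i}$.

(ii) For all fixed reals $t,v$, and for $g_n=\psi_{\theta+t\delta,\sigma+v\delta}$ or $g_n=\chi_{\sigma+t\delta}$,

$$\frac1N\sum_{i=1}^nE\big[\,|E_ig_n(Y_i)-\bar P_{D_i}g_n|\,\mathbb 1\{D_i<h\}\big]=o(\delta).$$

**A4.** $\psi$ is continuous and monotone.

**A5.** $K$ is positive and continuous on $[0,1)$, vanishes elsewhere, and has a negative derivative on $(0,1)$.

**A6.** $\phi(tr)/\phi(r)\to\tau(t)$ as $r\to0$, for $t\in[0,1]$. Moreover $\beta_1,\beta_2>0$, where

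$$\beta_j=L_j(1-)-\int_0^1L_j'(t)\tau(t)\,dt,\qquad L_0(t)=tK(t),\quad L_1=K,\quad L_2=K^2.$$

**A7.** (i) $P_u\to P_x$ weakly as $d(x,u)\to0$.

(ii) The map $(r,a)\mapsto\bar P_r\chi_a$ is differentiable at $(0,\sigma)$, with gradient $(\Phi_m',-f)$, where $f>0$.

(iii) $P_u|\psi_{a,s}-\psi_{a,s'}|\le C|s-s'|$ for $u$ near $x$ and $(a,s),(a,s')\in Q$.

**Comments on the hypotheses.** A4–A6 are H4–H6 of [1], with $K$ bounded. A1 is H1 taken along the bandwidth. A2 is H2 made joint in its variables, which now include the scale. The constants $\Phi'$ and $\Gamma$ are denoted $\Phi'(0,\theta(x))$ and $\Gamma_1$ in [1]. A3(i) is the Markov property that we take H3 to intend.

A3(ii) and A7 are additional. A3(ii) is related to (A4) of [12]. Its left side vanishes for independent pairs, and also when $P_u$ depends on $u$ only through $d(x,u)$. A7(ii) is the usual regularity condition for a local median, $f$ being the conditional density at $\sigma$. Given A2(ii), A7(iii) holds whenever $\psi$ is locally absolutely continuous with $|z\psi'(z)|\le C(1+|\psi(z)|)$. This covers the Huber, logistic and power scores.

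**Theorem 3.1.** *Suppose that A1–A7 hold and that $\lambda_2\Gamma\ne0$. Put*

$$\ell=\psi_{\theta,\sigma}+\frac{\Lambda}{f}\chi_\sigma,\qquad b=-\frac{\beta_0}{\beta_1\Gamma}\Big(\Phi'+\frac{\Lambda}{f}\Phi_m'\Big),\qquad V=\frac{\beta_2\,P_x\ell^2}{\beta_1^2\,\Gamma^2}.$$

*Then $V>0$, $\hat\theta$ exists with probability tending to one, and*

$$\Big(\frac{n\phi(h)}{V}\Big)^{1/2}\big(\hat\theta-\theta-B_n\big)\xrightarrow{D}\mathcal N(0,1),\qquad\text{where } B_n=bh+o_P(h).$$

*If $nh^2\phi(h)$ is bounded, one may take $B_n=bh$. If $\psi$ is strictly monotone on an open interval $I$ with $P_x(\theta+\sigma I)>0$, the root of (2.1) is unique with probability tending to one.*

**Comments on the main result.** Suppose that $\Lambda=0$. This happens when $\psi$ is odd and $P_x$ is symmetric about a point, because $\Psi(x,\theta,s)$ then vanishes for all $s$. In this case $V=\beta_2\lambda_2/(\beta_1\Gamma)^2$ is the variance announced in [1], and $bh$ is the announced leading bias divided by $-\Gamma$. When $\Lambda=0$, the proof also applies to any target scale $\sigma>0$ and any estimator with $\hat s-\sigma=O_P(\delta)$, without the assumptions involving $\chi$.

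## 4. Proof of the main result

For a function $g$, write

$$S(g)=\frac1N\sum_{i=1}^nK_i\,g(Y_i),\qquad M(g)=\frac1N\sum_{i=1}^nK_i\big(g(Y_i)-E_ig(Y_i)\big).$$

The weight $K_i$ is a function of $D_i$, so the terms of $M(g)$ are martingale differences. By A3(i) and the tower property,

$$\inf_{u\in B(x,h)}P_ug\le E_ig(Y_i)\le\sup_{u\in B(x,h)}P_ug\qquad\text{on }\{D_i<h\}. \tag{4.1}$$

**Lemma 4.1.** *For $j=0,1,2$, we have $N^{-1}\sum_iL_j(D_i/h)\xrightarrow{P}\beta_j$.*

*Proof.* Let $\tau_n(t)=N^{-1}\sum_i\mathbb 1\{D_i<th\}$. The difference $\tau_n(t)-N^{-1}\sum_i\phi_i(th)$ is a martingale sum with second moment at most $1/N$. Hence $\tau_n(t)\to\tau(t)$ in probability, by A1 and A6. Also $E\tau_n(t)=\phi(th)/\phi(h)$ is at most $1$ and tends to $\tau(t)$. By Scheffé's lemma the convergence holds in $L^1$.

By A5, $L_j$ is absolutely continuous on $[0,1)$ with integrable derivative, so

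$$\frac1N\sum_iL_j(D_i/h)=L_j(1-)\tau_n(1)-\int_0^1L_j'(t)\tau_n(t)\,dt .$$

Dominated convergence concludes the proof. ∎

Put $W=1+\sup_{(a,s)\in Q}|\psi_{a,s}|$. Call a sequence $(g_n)$ *regular with limit $g$* if $|g_n|\le CW$ and, for $P_x$-almost every $y$, $g_n(y_n)\to g(y)$ whenever $y_n\to y$.

**Lemma 4.2.** *If $(g_n)$ is regular with limit $g$, then*

$$\sup_{u\in B(x,h)}|P_ug_n^p-P_xg^p|\to0\qquad(p=1,2).$$

*Moreover $M(g_n)=O_P(N^{-1/2})$, and $M(g_n)=o_P(N^{-1/2})$ if $g=0$.*

*Proof.* Take any $u_n\in B(x,h_n)$. By A7(i) and the quantile transform, there are variables $Z_n\sim P_{u_n}$ and $Z\sim P_x$ with $Z_n\to Z$ almost surely. For each $(a,s)\in Q$, A2(ii), A4 and Scheffé's lemma give $\psi_{a,s}^2(Z_n)\to\psi_{a,s}^2(Z)$ in $L^1$.

By monotonicity, the supremum defining $W(y)$ is attained at one of the four corners of $Q$. So $W^2(Z_n)$ is uniformly integrable for large $n$, and $Eg_n^p(Z_n)\to Eg^p(Z)$. This proves the first claim. The others follow from orthogonality of the increments and (4.1), which give

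$$E\,M(g_n)^2\le \frac{K(0)^2}{N}\sup_{u\in B(x,h)}P_ug_n^2 .\qquad ∎$$

**Lemma 4.3.** *Let $G_n$ be random nonincreasing functions, $c>0$ and $T_n=O_P(1)$. Suppose that $G_n(t)=c(T_n-t)+o_P(1)$ for each fixed $t$. Then, for every $\varepsilon>0$,*

$$P\big(G_n(T_n-\varepsilon)>0>G_n(T_n+\varepsilon)\big)\to1 .$$

*Proof.* Fix $A>0$ and a finite grid of $[-A-\varepsilon,A+\varepsilon]$ with mesh at most $\varepsilon/2$. With probability tending to one, the remainder is smaller than $c\varepsilon/2$ in absolute value at every grid point. If also $|T_n|\le A$, some grid point $t$ lies in $[T_n-\varepsilon,T_n-\varepsilon/2]$, and then $G_n(T_n-\varepsilon)\ge G_n(t)>0$. The other inequality is symmetric. Let $A\to\infty$. ∎

**Proof of Theorem 3.1.** Replacing $\psi$ by $-\psi$ changes none of $\hat\theta$, $b$, $V$. We therefore take $\psi$ nondecreasing, so that $\Gamma<0$. By (1.1) and A7(ii), $P_x\psi_{\theta,\sigma}=P_x\chi_\sigma=0$ and $P_x\{\sigma\}=0$.

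*Step 1: expansion at fixed points.* For fixed $t$ and $v$,

$$S(\psi_{\theta+t\delta,\sigma+v\delta})=M(\psi_{\theta,\sigma})+\beta_0\Phi'h+\beta_1\delta(\Gamma t+\Lambda v)+o_P(\delta), \tag{4.2}$$

$$S(\chi_{\sigma+t\delta})=M(\chi_\sigma)+\beta_0\Phi_m'h-\beta_1\delta ft+o_P(\delta). \tag{4.3}$$

Indeed, let $g_n=\psi_{\theta+t\delta,\sigma+v\delta}$. The sequence $g_n-\psi_{\theta,\sigma}$ is regular with limit $0$, so $M(g_n)=M(\psi_{\theta,\sigma})+o_P(\delta)$. By A3(ii),

$$S(g_n)-M(g_n)=\frac1N\sum_iK_i\bar P_{D_i}g_n+o_P(\delta).$$

By A2(i), $\bar P_rg_n=\Phi'r+\delta(\Gamma t+\Lambda v)+o(\delta)$ uniformly in $r<h$. Lemma 4.1 now gives (4.2). The proof of (4.3) is the same, with A7(ii) in place of A2(i).

*Step 2: the scale.* By (4.3), Lemma 4.3 applies to $G_n(t)=S(\chi_{\sigma+t\delta})/\delta$ with $c=\beta_1f$. Since $S(\chi_y)$ has the sign of $1/2-\hat F(y)$, we get

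$$\hat s-\sigma=\frac{M(\chi_\sigma)+\beta_0\Phi_m'h}{\beta_1f}+o_P(\delta). \tag{4.4}$$

In particular, $\hat v=(\hat s-\sigma)/\delta$ is $O_P(1)$. We may ignore the event, of vanishing probability, on which $\hat s$ is undefined or nonpositive.

*Step 3: (4.2) holds with $v=\hat v$.* Fix $t$ and put $a=\theta+t\delta$. Take a finite grid $(v_j)$ of $[-A,A]$ with mesh at most $\eta$, and put $s_j=\sigma+v_j\delta$. For each $y$, the map $s\mapsto\psi_{a,s}(y)$ is monotone. Thus, for $s_j\le s\le s_{j+1}$,

$$|\psi_{a,s}-\psi_{a,s_j}|\le k_j:=|\psi_{a,s_{j+1}}-\psi_{a,s_j}| .$$

As $n\to\infty$, each $k_j$ is regular with limit $0$. By (4.1), A7(iii) and Lemmas 4.1 and 4.2,

$$S(k_j)\le M(k_j)+C\eta\delta\,S(1)=C\beta_1\eta\delta+o_P(\delta).$$

So on $\{|\hat v|\le A\}$, the remainder of (4.2) at $v=\hat v$ is at most $(C+|\Lambda|)\beta_1\eta\delta+o_P(\delta)$ in absolute value. Let $\eta\to0$ and $A\to\infty$.

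*Step 4: the root.* By Step 3, Lemma 4.3 applies to $G_n(t)=S(\psi_{\theta+t\delta,\hat s})/\delta$, with $c=-\beta_1\Gamma$ and

$$c\,\delta\,T_n=M(\psi_{\theta,\sigma})+\beta_0\Phi'h+\beta_1\Lambda(\hat s-\sigma).$$

The function $G_n$ is continuous and nonincreasing. Hence, with probability tending to one, (2.1) has a root and all its roots lie within $\varepsilon\delta$ of $\theta+\delta T_n$. Substituting (4.4) gives

$$\hat\theta-\theta=bh-\frac{M(\ell)}{\beta_1\Gamma}+\delta R_n,\qquad R_n=o_P(1).$$

Put $B_n=(b+R_n)h$. Then

$$\sqrt N\,(\hat\theta-\theta-B_n)=-\frac{\sqrt N\,M(\ell)}{\beta_1\Gamma}+R_n. \tag{4.5}$$

If $Nh^2$ is bounded, replacing $B_n$ by $bh$ changes the left side by $o_P(1)$.

*Step 5: the Gaussian limit.* We use the martingale central limit theorem [9, Corollary 3.1]. It states that square-integrable martingale differences $\xi_i=\xi_{n,i}$ satisfy $\sum_i\xi_i\xrightarrow{D}\mathcal N(0,w)$, for a constant $w$, provided that

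$$\sum_iE_i\xi_i^2\xrightarrow{P}w\qquad\text{and}\qquad\sum_iE\big[\xi_i^2\mathbb 1\{|\xi_i|>\varepsilon\}\big]\to0\quad\text{for all }\varepsilon>0 .$$

Take $\xi_i=N^{-1/2}K_i(\ell(Y_i)-E_i\ell(Y_i))$. The constant sequence $\ell$ is regular, and $P_x\ell=0$. So (4.1) and Lemmas 4.1 and 4.2 give the first condition, with $w=\beta_2P_x\ell^2$.

They also give $|\xi_i|\le CN^{-1/2}W(Y_i)\mathbb 1\{D_i<h\}$ for large $n$. The second sum is therefore at most $C^2\sup_{u\in B(x,h)}P_ug_n^2$, where $g_n=W\mathbb 1\{CW>\varepsilon\sqrt N\}$. This sequence is regular with limit $0$, so the bound tends to $0$. By (4.5), $\sqrt N(\hat\theta-\theta-B_n)\xrightarrow{D}\mathcal N(0,V)$.

If $\Lambda=0$, then $P_x\ell^2=\lambda_2>0$. Otherwise $\ell$ jumps at $\sigma$, while $P_x$ charges every one-sided neighbourhood of $\sigma$ because $f>0$. In both cases $V>0$.

*Step 6: uniqueness.* Choose a continuous $k\ge0$ with compact support in $\theta+\sigma I$ and $P_xk>0$. By (4.1) and Lemmas 4.1 and 4.2, $S(k)\xrightarrow{P}\beta_1P_xk>0$. Since $(\hat\theta,\hat s)\xrightarrow{P}(\theta,\sigma)$, with probability tending to one some $i$ has $K_i>0$ and $(Y_i-\hat\theta)/\hat s\in I$. The left side of (2.1) is then strictly decreasing near $\hat\theta$. Being nonincreasing everywhere, it has no other root. ∎

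## 5. Comments on the printed statement

In the examples, $x=0\in\mathbb R$ and $K(t)=1-t$ on $[0,1)$. The $U_i$ are uniform on $(0,1)$, the $\epsilon_i$ are standard normal, and all are independent. Unless stated otherwise, $\psi(z)=z$, so that $\hat\theta$ is the weighted mean. In (b) and (d), H3 is read as A3(i).

**(a) The printed variance is wrong.** Take $X_i=U_i$, $Y_i=1+\epsilon_i$, $\psi(z)=z-1$ and $h=n^{-1/2}$. Then H1–H6 hold literally, and so do A1–A7. We have $\sigma=1$, $\theta=0$, $\lambda_2=1$, $\Gamma=\Lambda=-1$ and $h\sqrt N\to0$. Hence

$$\ell(Y_i)=\epsilon_i-\sqrt{\pi/2}\,\operatorname{sgn}\epsilon_i,\qquad P_x\ell^2=\pi/2-1 .$$

The statistic of [1] therefore tends to $\mathcal N(0,\pi/2-1)$ rather than $\mathcal N(0,1)$.

An odd score does not help. Take instead $\psi(z)=z+z^3$, with $2-Y_i$ standard exponential. Negative skewness gives $\theta<EY=1$, and (1.1) gives $\Lambda=2(1-\theta)/\sigma^2>0$. The nondecreasing functions $\psi_{\theta,\sigma}$ and $\chi_\sigma$ have nonnegative covariance, so $P_x\ell^2>\lambda_2$.

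**(b) The printed bias is wrong.** Take $X_i=U_i$, $Y_i=1+X_i+\epsilon_i$, $\psi(z)=cz$ and $h=n^{-1/3}$, so that $h\sqrt N=1$. Neither $\hat\theta$ nor the printed variance depends on $c$, but the printed leading bias is $ch\beta_0/\beta_1=ch/3$.

**(c) H1 at fixed radii is not enough.** Let $X_i=X_{i-1}$ with probability $1-X_{i-1}$, and otherwise draw $X_i$ from the density $2u$ on $(0,1)$. This chain is ergodic with uniform stationary law, so H1 holds at each fixed radius. With $Y_i=1+\epsilon_i$, H2–H6 hold too. For $h=n^{-2/3}$ we have $N\to\infty$, yet some $K_i$ is positive with probability at most $h+nh^2\to0$.

For the next two examples, let $\eta_i$ be the signs of a stationary centred Gaussian sequence with covariance $(1+|k|)^{-1/5}$, independent of the $U_i$ and $\epsilon_i$. Let $\bar\eta$ be the mean of $\eta_1,\dots,\eta_n$. The sign function has Hermite rank one, so $n^{1/10}\bar\eta$ has a nondegenerate normal limit by Taqqu [16].

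**(d) A3(ii) cannot be dropped.** Take $X_i=\eta_iU_i$, $Y_i=1+\eta_i\sqrt{U_i}+\epsilon_i$ and $h=n^{-1/3}$. All the other assumptions hold, with $\Phi'=0$. Given the signs, the numerator and denominator of $\hat\theta$ have variance $O(N)$. Computing their conditional means gives

$$\hat\theta-1=\big(\tfrac8{15}+o_P(1)\big)h^{1/2}\bar\eta+O_P(N^{-1/2}).$$

This has order $n^{-4/15}$, which exceeds $\delta=2n^{-1/3}$.

**(e) The remainder in $B_n$ must be allowed to be random.** Take $X_i=U_i$ if $\eta_i=1$, and $X_i=-\sqrt{U_i}$ otherwise. Let $Y_i=1+|X_i|+\epsilon_i$ and $h=1/\log n$. Here $\phi_i(r)=p_ir+(1-p_i)r^2$, where $p_i=P(\eta_i=1\mid\mathcal F_{i-1})$ has average tending to $1/2$. So A1–A7 hold. Conditioning as in (d),

$$\hat\theta-1=h\,\frac{1+qh}{3+2qh}+O_P(N^{-1/2}),\qquad q=\frac{1-\bar\eta}{1+\bar\eta}.$$

The first term fluctuates at order $h^2n^{-1/10}\gg N^{-1/2}$, so no deterministic centring works.

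**(f) H1–H6 do not imply the Lindeberg condition.** Take $X_i=U_i$ and $Y_i=1+\epsilon_i+\zeta_i$, with independent pairs. Given $X_i=u$ and $\epsilon_i$, let $\zeta_i=\pm1/u$ with probability $u^2/2$ each, and $\zeta_i=0$ otherwise. Set $P_0=\mathcal N(1,2)$. The first two conditional moments are constant, so H1–H6 hold, but A7(i) fails. For $h=n^{-1/2}$, all $\zeta_i$ with $K_i>0$ vanish with probability at least $1-nh^3\to1$. The limiting variance is then half the printed one.

**(g) H4 does not give uniqueness.** Take $X_i=x$ and $Y_i=1+\epsilon_i$. Let $\psi+1/2$ be the distribution function of $\sum_{k\ge1}4\omega_k5^{-k}$, where the $\omega_k$ are independent fair bits, and let $\mathcal C$ be its support. The set $\mathcal C-\mathcal C$ is Lebesgue-null and $\hat s$ is one of the $Y_k$. So, almost surely, at any root at most one argument of $\psi$ in (2.1) lies in $\mathcal C$.

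The other terms of (2.1) are locally constant, with dyadic values of $\psi$. The exceptional value, if there is one, is then dyadic too, so its argument is an endpoint of a flat piece of $\psi$. Thus the roots form a nondegenerate interval.

These examples account for each change to the conclusion of [1], and show that A1, A3(ii) and A7(i) cannot simply be omitted. We do not claim that A2, A3(i), A7(ii) and A7(iii) are the weakest possible conditions.
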